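\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\step}[1]{\smallskip\noindent{\it #1}\ }
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tv}{d_{TV}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\sloppy
\begin{center}
{\bf Optimal Rates for Estimation from Snapshot Histograms\\
in a Generalized Mixed Fractional Stochastic Heat Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} A heat equation driven by a sum of independent space-only fractional noises with distinct Hurst indices is observed at $N$ equally spaced sites and $n$ fixed times. The moment estimators proposed for it use only the histogram of each snapshot. We find the local minimax rate over all estimators with this property, for an unknown Hurst index and for the intensity of a component whose index is known. Let $p$ be the number of unknown parameters and $H_*$ the largest index. If $n=p$, the rate is $N^{-1/2}$, $(N^{-1}\log N)^{1/2}$ or $N^{2H_*-2}$ according as $H_*$ is below, at or above $3/4$. If $n>p$, it is always $N^{-1/2}$. If $n<p$, either it is $1/\log N$ or no such estimator is consistent, and we determine which. For $n\geq p$ we also obtain the exact constant, except when $n=p$ and $H_*>3/4$.

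\head{Keywords:} Stochastic heat equation; Generalized mixed fractional Brownian motion; Method of moments; Minimax lower bound; Empirical measure.

\head{AMS Subject Classification (2020):} 60G22, 60H15, 62F12.

\section{Introduction}
Avetisian and Ralchenko (2020, 2021, 2023) estimated the parameters of heat equations with fractional and mixed fractional spatial noise from spatial averages of the squared solution. Their central limit theorems concern Hurst indices below $3/4$. Prakasa Rao (2025) treated two fractional components. He used three observation times for one Hurst index and two times for the two intensities, and he also proposed estimators involving the fourth empirical moment. All these estimators ignore the order of the sites within each snapshot. We ask how far they can be improved by higher moments, or by any other statistic which ignores this order. Can the variance be reduced, the restriction to indices below $3/4$ removed, or an observation time saved?

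Lower bounds are known for mixed fractional Brownian motion observed in its natural order; see Chong, Delerue and Mies (2022) and Cai and Shang (2026). There the likelihood is Gaussian, whereas ours is an average over $(N!)^n$ permutations. Such averages were studied for independent pairs by Bai and Hsing (2005) and Jiao, Wu and Xu (2025), and for independent observations with different laws by Han and Niles-Weed (2024). We know of no earlier lower bound for the problem considered here.

The equation is
\begin{equation}
\Big(\frac{\partial u}{\partial t}-\frac12\frac{\partial^2u}{\partial x^2}\Big)(t,x)=\sum_{l=1}^m\sigma_l\dot W^{H_l}_x,\quad t>0,\ x\in\R,\qquad u(0,x)=0.
\end{equation}
Here $\sigma_l>0$, and the $W^{H_l}$ are independent two-sided fractional Brownian motions with distinct indices in $(0,1)$. The unknown parameter $\theta\in\R^p$ consists of all the intensities $\sigma_l^2$ and some, possibly none, of the $H_l$. It ranges over the open set $\Theta$ on which the indices are in a prescribed order. We write
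$$H_*=\max_lH_l,\qquad \alpha=2-2H_*.$$
We estimate a coordinate $\psi$ of $\theta$. Throughout, {\it $\psi$ is an unknown Hurst index, or an intensity $\sigma_l^2$ whose index $H_l$ is known.} The two problems of Prakasa Rao (2025) have $m=2$, with $p=3$, $\psi=H_1$ and with $p=2$, $\psi=\sigma_l^2$.

Fix $\delta>0$ and $0<t_1<\dots<t_n$, and put $X_{ki}=u(t_i,k\delta)/t_i$ for $1\le k\le N$. The {\it histogram} of the $i$th snapshot is the empirical measure of $X_{1i},\dots,X_{Ni}$, without any binning. A {\it histogram estimator} is any measurable function of the $n$ histograms. We call $\varepsilon_N$ the {\it optimal rate} at $\theta_0$ if the following two statements hold.

\smallskip\noindent
(L) There are $A,c>0$ such that every sequence of histogram estimators satisfies
$$\liminf_{N\to\infty}\ \sup_{|\theta-\theta_0|\le A\varepsilon_N}P_\theta(|\hat\psi_N-\psi(\theta)|\ge c\varepsilon_N)\ge1/3.$$
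(U) Some histogram estimator, constructed without knowledge of $\theta_0$, has error $O_P(\varepsilon_N)$ under every sequence $\theta_N=\theta_0+O(\varepsilon_N)$.

\smallskip
We prove that the optimal rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
 & $H_*<3/4$ & $H_*=3/4$ & $H_*>3/4$\\ \hline
$n>p$ & $N^{-1/2}$ & $N^{-1/2}$ & $N^{-1/2}$\\
$n=p$ & $N^{-1/2}$ & $(N^{-1}\log N)^{1/2}$ & $N^{2H_*-2}$\\
$n<p$ & \multicolumn{3}{c}{$1/\log N$, or no consistent histogram estimator}
\end{tabular}
\end{center}
The second-moment estimators of Prakasa Rao (2025) belong to the middle row. Among histogram estimators they are asymptotically efficient for $H_*\le3/4$ and rate-optimal for $H_*>3/4$. They lose the rate $N^{-1/2}$ when $H_*\ge3/4$. No use of higher moments restores it, but one more observation time does. Our lower bounds do not apply to estimators which use the order of the sites or match sites across snapshots.

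Section 2 collects covariance estimates. Section 3 proves a comparison theorem in total variation, on which all the lower bounds rest. Sections 4 and 5 treat $n\ge p$ and $n<p$.

\section{Preliminaries}
Let $G(t,x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$ and $\phi_i=t_i^{-1}\int_0^{t_i}G(s,\cdot)\,ds$. The mild solution of (1.1) gives $X_{ki}=\sum_l\sigma_l\int\phi_i(k\delta-y)\,dW^{H_l}_y$. Thus $X$ is a centered Gaussian vector in $\R^{nN}$. Its covariance matrix $\Sigma_N(\theta)$ has entries $E[X_{ki}X_{k'j}]=r_{ij}(k-k')$, where
$$r_{ij}(k)=\int_\R e^{{\rm i}k\delta\xi}g_i(\xi)g_j(\xi)f_\theta(\xi)\,d\xi,\qquad g_i(\xi)=\hat\phi_i(\xi)=\frac{1-e^{-t_i\xi^2/2}}{t_i\xi^2/2},$$
$$f_\theta(\xi)=\frac1{2\pi}\sum_l\sigma_l^2\,\Gamma(2H_l+1)\sin(\pi H_l)\,|\xi|^{1-2H_l}.$$
By scaling,
\begin{equation}
\mu_i(\theta):=r_{ii}(0)=\sum_l\sigma_l^2c_{H_l}t_i^{H_l-1},
\end{equation}
where $c_H$ is positive and smooth in $H$. Let $J(\theta)$ be the $n\times p$ Jacobian matrix of $\mu=(\mu_i)$, and let $J_-$ be $J$ without the column of $\psi$.

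We fix $\theta_0\in\Theta$. Quantities written without an argument are evaluated at $\theta_0$. Constants may depend on $\theta_0$, $\delta$ and the times, but not on $N$. For positive definite matrices, $A_N\approx B_N$ means that $(1-\eta_N)B_N\le A_N\le(1+\eta_N)B_N$ for some $\eta_N\to0$. The vector of $d$ ones is $\one_d$, and $\|\cdot\|$ applied to a matrix is the operator norm.

\head{Theorem 2.1} (i) There is $\kappa>0$ such that $\Sigma_N\ge2\kappa I$ for all $N$.\\
(ii) For $k\ne0$, locally uniformly in $\theta$,
$$r_{ij}(k)=\sum_l\sigma_l^2H_l(2H_l-1)|k\delta|^{2H_l-2}+O(k^{-2}).$$
In particular $r_{ij}-r_{11}$ is summable and $\|\Sigma_N\|=O(1+N^{1-\alpha})$. If $H_*\le1/2$, then $r_{ij}$ is summable. Otherwise $r_{ij}(k)\sim c_0|k|^{-\alpha}$ with $c_0>0$.\\
(iii) Let $\theta_N\to\theta_0$. Then $\Sigma_N(\theta_N)\approx\Sigma_N$ under any one of the conditions
$$|\theta_N-\theta_0|\log N\to0;\qquad H_*(\theta_0)<1/2;\qquad H_*(\theta_N)=H_*(\theta_0)\mbox{ for all }N.$$
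(iv) $\one_{nN}^T\Sigma_N^{-1}\one_{nN}=O(N^\alpha)$.\\
(v) The matrices $J$, $J_-$, $[J,\one_n]$ and $[J_-,\one_n]$ have full rank. Each of the following is a diffeomorphism of $\Theta$ onto an open subset of $\R^p$: the map $\mu$, if $n=p$; the map $(\mu_i-\mu_1)_{2\le i\le p+1}$, if $n>p$; the map $(\mu,H_*)$, if $n=p-1$ and $H_*$ is unknown.

\head{Proof:} We use a classical consequence of Rolle's theorem. If $P_s$ are nonzero real polynomials and the real numbers $\lambda_s$ are distinct, then $\sum_sP_s(x)e^{\lambda_sx}$ has fewer than $\sum_s(1+\deg P_s)$ real zeros. For $y\in\R^{nN}$, put $Y_i(\xi)=\sum_ky_{ki}e^{{\rm i}k\delta\xi}$ and $\Psi=\sum_ig_iY_i$. Then $y^T\Sigma_N(\theta)y=\int|\Psi|^2f_\theta$.

(i) A nontrivial combination of the functions $1-e^{-t_ix}$ vanishes at $0$, so it has at most $n-1$ positive zeros. Let $\omega=2\pi/\delta$. The matrix $(g_i(\xi+s\omega))_{1\le i\le n,\,0\le s<n}$ is therefore invertible for $\xi\in[\omega,2\omega]$, and its inverse is bounded there. Since $Y_i$ has period $\omega$, we get $\int|\Psi|^2f_{\theta_0}\ge c\int_\omega^{2\omega}\sum_i|Y_i|^2=c\omega|y|^2$.

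(ii) The number $r_{ij}(k)$ is the average over $(s,s')\in[0,t_i]\times[0,t_j]$ of
$$\sum_l\tfrac12\sigma_l^2\,\big(G(s+s',\cdot)*|\cdot|^{2H_l}\big)''(k\delta).$$
Write $|x|^{2H}=\chi_0+\chi_1$, where $\chi_0$ is bounded and supported in $[-1,1]$, and $\chi_1$ is smooth with $|\chi_1^{(4)}(x)|\le C/(1+x^2)$. For $|x|\ge2$, the contribution of $\chi_0$ decays exponentially, uniformly in $s+s'\le2t_n$. Taylor's formula and the symmetry of $G$ give $G*\chi_1''(x)=\chi_1''(x)+O(x^{-2})$ with the same uniformity.

(iii) Under the first condition, $f_{\theta_N}/f_{\theta_0}\to1$ uniformly on $N^{-4/\alpha}\le|\xi|\le N^{4/\alpha}$. Outside this set, $\sum_ig_i^2(f_{\theta_N}+f_{\theta_0})$ has integral $O(N^{-2})$. Since $|\Psi|^2\le N|y|^2\sum_ig_i^2$, the claim follows from (i).

Under either of the other conditions, each exponent $1-2H_l$ which varies with $N$ stays in a compact subset of $(\min(0,1-2H_*),2)$. Hence $|f_{\theta_N}-f_{\theta_0}|\le o(1)(f_{\theta_0}+1+\xi^2)$ uniformly in $\xi$. Periodicity and $g_i\le C/(1+\xi^2)$ give $\int|\Psi|^2(1+\xi^2)\le C|y|^2$, and we use (i) again.

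(iv) Let $h(x)=\chi(x/(N\delta))$, where $\chi$ is smooth, compactly supported and equal to $1$ on $[-1,2]$. Put $z_{ki}=(\phi_i*h)(k\delta)$. Then $y^Tz=(2\pi)^{-1}\int\Psi\hat h$. By the Cauchy--Schwarz inequality,
$$z^T\Sigma_N^{-1}z\le C\int|\hat h|^2/f_{\theta_0}\le C\int|\hat h(\xi)|^2|\xi|^{1-\alpha}d\xi=O(N^\alpha).$$
Chebyshev's inequality gives $z_{ki}=1+O(N^{-2})$, and (i) controls $\one_{nN}-z$.

(v) The columns of $J$ are the values at $t_1,\dots,t_n$ of $c_{H_l}t^{H_l-1}$ and, for unknown $H_l$, of $\sigma_l^2(c'_{H_l}+c_{H_l}\log t)t^{H_l-1}$. The column $\one_n$ adds the new exponent $0$. By the choice of $\psi$, deleting its column removes either a logarithmic term or an exponent which carries no such term. The zero count in $x=\log t$ now gives the four rank statements, and hence the three maps are local diffeomorphisms.

The difference of two functions of the form (2.1) involves at most $p$ exponents. It involves at most $p+1$ after subtraction of a constant, and at most $p-1$ if the unknown index $H_*$ is common to both. If it vanishes at that many times, it vanishes identically. This proves injectivity. \hfill$\Box$

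\medskip
Let $V_N=(V_{Ni})_{i\le n}$, where $V_{Ni}=N^{-1}\sum_kX_{ki}^2$. Let $C_N(\theta)$ be its covariance matrix, and put $v_N={\rm Var}(V_{N1})$. Define
$$\varrho_N=N^{-1/2},\quad(N^{-1}\log N)^{1/2},\quad N^{-\alpha}\qquad\mbox{for }H_*<\tfrac34,\quad H_*=\tfrac34,\quad H_*>\tfrac34,$$
respectively.

\head{Theorem 2.2} We have $v_N\asymp\varrho_N^2$ and
\begin{equation}
C_N=v_N\one_n\one_n^T+O(N^{-1}),\qquad C_N\ge cN^{-1}I.
\end{equation}
If $|\theta_N-\theta_0|\log N\to0$, then $C_N(\theta_N)\approx C_N$.

\head{Proof:} The entries of $C_N$ are $2N^{-2}\sum_{k,k'}r_{ij}(k-k')^2$. The first two assertions therefore follow from Theorem 2.1(ii). For $a\in\R^n$, let $D_a$ be the diagonal matrix with entry $a_i$ at $(k,i)$. Then
\begin{equation}
a^TC_Na=2N^{-2}\tr(D_a\Sigma_ND_a\Sigma_N).
\end{equation}
The expression $\tr(D_aAD_aB)$ is increasing in each of the nonnegative definite matrices $A$ and $B$. The other assertions follow from Theorem 2.1(i) and (iii). \hfill$\Box$

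\section{Comparison of the laws of histograms}
Let $Q(\Sigma)$ be the joint law of the $n$ histograms of an $N(0,\Sigma)$ vector in $\R^{nN}$. Write $Q_{N,\theta}=Q(\Sigma_N(\theta))$.

\head{Theorem 3.1} Let $\Sigma_N'\approx\Sigma_N$ and $\Sigma_N''\approx\Sigma_N$. Suppose that $\Sigma_N'$ and $\Sigma_N''$ have the same diagonal, and that its entry at $(k,i)$ does not depend on $k$. Then
$$\tv(Q(\Sigma_N'),Q(\Sigma_N''))\to0.$$

No speed is required in the relations $\approx$, so the Gaussian laws themselves may be asymptotically singular. For the proof we split off an independent white noise and couple the remaining vectors so that their Hermite sums agree up to $o_P(\sqrt N)$. We then show that the white noise hides every other difference between them.

Put $\Gamma_N=\Sigma_N-\kappa I\ge\Sigma_N/2$. Denote its entries by $\gamma_{ij}(k-k')$, and let $\gamma_i=\gamma_{ii}(0)$. With $He_q$ the monic Hermite polynomials, define
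$$T_{qi}(x)=\gamma_i^{q/2}\sum_{k=1}^NHe_q(x_{ki}/\sqrt{\gamma_i}).$$
If $M\sim N(0,\Gamma_N)$, then
\begin{equation}
E[T_{qi}(M)T_{qj}(M)]=q!\sum_{k,k'}\gamma_{ij}(k-k')^q.
\end{equation}
Let $d=\lfloor1/\alpha\rfloor$ if $H_*>1/2$, and $d=0$ otherwise. Then $\gamma_{ij}^q$ is summable for $q>d$, and $\gamma_{ij}^q-\gamma_{11}^q$ is summable for all $q$.

We use multiple Wiener integrals $I_q$, their product formula, and the equivalence of Sobolev norms on a finite sum of chaoses; see Nourdin and Peccati (2012). For a polynomial vector $F$ of independent standard Gaussian variables, ${\cal M}(F)$ denotes the Gram matrix of the gradients of its components. We need the following part of Theorem 4.1 of Nourdin, Nualart and Poly (2013). {\it Suppose that centered polynomial vectors $F_N$, of fixed dimension at least two and bounded degree, converge in law, and that $\inf_NE\det{\cal M}(F_N)>0$. Then they converge in total variation.}

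\head{Lemma 3.2} Let $\Gamma_N'\approx\Gamma_N$ have the same diagonal as $\Gamma_N$. There are couplings of $M\sim N(0,\Gamma_N)$ and $M'\sim N(0,\Gamma_N')$ such that, for all $q$ and $i$,
$$N^{-1/2}\,(T_{qi}(M)-T_{qi}(M'))\to0\quad\mbox{in probability}.$$
Moreover $ET_{qi}(M')^2\le(1+o(1))^qET_{qi}(M)^2$, where $o(1)$ does not depend on $q$.

\head{Proof:} Let $W$ be standard Gaussian in $\R^{nN}$ and $B=(\Gamma_N^{-1/2}\Gamma_N'\Gamma_N^{-1/2})^{1/2}$, so that $\|B-I\|\to0$. Start with $M=\Gamma_N^{1/2}W$ and $M'=\Gamma_N^{1/2}BW$. If $e_{ki}$ are the rows of $\Gamma_N^{1/2}$, then $|Be_{ki}|^2=|e_{ki}|^2=\gamma_i$. Therefore
\begin{equation}
T_{qi}(M)=I_q\Big(\sum_ke_{ki}^{\otimes q}\Big),\qquad T_{qi}(M')=I_q\Big(B^{\otimes q}\sum_ke_{ki}^{\otimes q}\Big).
\end{equation}
This proves the last assertion.

Fix $L>d$. Let $F=(F_q)_{q\le d}$, where $F_q=T_{q1}(M)/\|T_{q1}(M)\|_2$. Let $R$ be the vector with components
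$$N^{-1/2}(T_{qi}-T_{q1})(M)\quad(q\le d,\ i\ge2),\qquad N^{-1/2}T_{qi}(M)\quad(d<q\le L,\ i\ge1).$$
Define $F',R'$ from $M'$ with the same normalizing constants. By (3.1), $(F,R)$ is bounded in $L^2$. By (3.2), $(F,R)-(F',R')\to0$ in $L^2$. If $d=0$ we are done. If $d\ge1$, the sums $T_{q1}$ with $q\le d$ are of larger order than $\sqrt N$, and we change the coupling so as to match them exactly.

\step{Step 1.} We show that
\begin{equation}
\liminf_NE\det{\cal M}(F)>0.
\end{equation}
Write $e_k=e_{k1}$ and $\gamma=\gamma_{11}$. Let $d'\ge1$ be the largest integer with $d'\alpha<1$. For $q\le d'$, the norm $\|T_{q1}(M)\|_2$ is asymptotic to a positive multiple of $N^{1-q\alpha/2}$. Let $v$ be the unit vector in the direction of $\sum_ke_k$. By Theorem 2.1(ii), uniformly in $k$,
$$N^{\alpha/2}\langle e_k,v\rangle=\varphi(k/N)+o(1),\qquad\varphi(x)=c\,(x^{1-\alpha}+(1-x)^{1-\alpha}),\quad c>0.$$
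Put $P(W)=\det{\cal M}(F_1,\dots,F_{d'})\ge0$. The polynomial $s\mapsto P(w+sv)$ has degree at most $D=d'(d'-1)$. Its coefficient of $s^D$ does not depend on $w$ and equals
$$\det\left(\frac{qq'\sum_{k,k'}\langle e_k,v\rangle^{q-1}\langle e_{k'},v\rangle^{q'-1}\gamma(k-k')}{\|T_{q1}(M)\|_2\,\|T_{q'1}(M)\|_2}\right)_{q,q'\le d'}.$$
This converges to a positive multiple of
$$\det\left(\int_0^1\!\!\int_0^1\varphi(x)^{q-1}\varphi(y)^{q'-1}|x-y|^{-\alpha}\,dx\,dy\right)_{q,q'\le d'}.$$
The limit is positive, because the kernel $|x-y|^{-\alpha}$ is strictly positive definite and the powers of the nonconstant function $\varphi$ are linearly independent. On polynomials of degree at most $D$ in one variable, the Gaussian $L^1$ norm dominates a fixed multiple of each coefficient. Conditioning on the part of $W$ orthogonal to $v$ gives $\liminf EP(W)>0$. This is (3.3) if $d=d'$.

It remains to treat $d\alpha=1$, when $d'=d-1$ and $\|T_{d1}(M)\|_2^2\asymp N\log N$. Write $F_q=I_q(f_q)$, and let $G_s$ be the nonnegative definite matrix $(\gamma(k-k')^s)_{k,k'}$. For $1\le s<d$ we have $\|G_s\|=O(N^{1-s\alpha})$. Hence
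$$\|f_d\otimes_sf_d\|^2\le C\,\frac{\tr[(G_sG_{d-s})^2]}{(N\log N)^2}\le C\,\frac{\|G_s\|\,\|G_{d-s}\|\tr(G_sG_{d-s})}{(N\log N)^2}=O(1/\log N).$$
For $1\le s\le q<d$, it follows that
$$\|f_d\otimes_sf_q\|^2=\langle f_d\otimes_{d-s}f_d,\ f_q\otimes_{q-s}f_q\rangle\to0.$$
By the product formula, $|\nabla F_d|^2\to d$ and $\langle\nabla F_d,\nabla F_q\rangle\to0$ for $q<d$, with convergence of all moments. Thus $E\det{\cal M}(F)=d\,EP(W)+o(1)$, which proves (3.3).

\step{Step 2.} Since $F-F'\to0$ in $L^2$ and the degrees are bounded, (3.3) also holds for $F'$. Let $\zeta$ be an independent standard Gaussian vector of the dimension of $R$. Put
$$Y=(F,R+\zeta/L),\qquad Y'=(F',R'+\zeta/L).$$
Taking a Schur complement gives $\det{\cal M}(Y)\ge L^{-2\dim R}\det{\cal M}(F)$, and likewise for $Y'$. Every subsequence has a further subsequence along which $Y$ and $Y'$ converge in law to a common limit. The quoted theorem then shows that $\tv(Y,Y')\to0$.

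Couple $Y$ and $Y'$ maximally. Using conditional distributions, extend this to a coupling of $(M,\zeta)$ and $(M',\zeta')$, where $\zeta'$ is now the noise in $Y'$. With probability tending to one, $F=F'$ and $R-R'=(\zeta'-\zeta)/L$. On this event, each $N^{-1/2}(T_{qi}(M)-T_{qi}(M'))$ with $q\le L$ is zero or a component of $(\zeta'-\zeta)/L$. Letting $L\to\infty$ sufficiently slowly with $N$ completes the proof. \hfill$\Box$

\medskip
The next lemma and the expansion (3.6) below adapt the method of Han and Niles-Weed (2024), who bound permutation mixtures through elementary symmetric polynomials of centered vectors. We need to compare two arrays which are only approximately centered.

For $z=(z_1,\dots,z_N)$ in a real Hilbert space, define the symmetric tensors
$${\cal E}_j(z)=\sum_{|S|=j}{\rm Sym}\bigotimes_{k\in S}z_k,\qquad\Pi_j(z)=N^{-j/2}\sum_kz_k^{\otimes j}.$$
Here Sym averages over the orders of the factors, and tensors carry their Hilbert norm. We also regard $\Pi_2$ as a nonnegative operator.

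\head{Lemma 3.3} Given $A<\infty$, $0<\lambda<1$ and $\epsilon>0$, there is $\tau>0$ with the following property for every $N$. Suppose that each of $z,z'$ satisfies
$$\|\Pi_1\|\le A,\qquad\tr\Pi_2\le A,\qquad\|\Pi_2\|_{op}\le\lambda,\qquad\max_k\|z_k\|\le\tau\sqrt N,$$
and that $\|\Pi_j(z)-\Pi_j(z')\|\le\tau$ for $j=1,2$. Then
\begin{equation}
\sum_{j=1}^N\binom Nj^{-1}\|{\cal E}_j(z)-{\cal E}_j(z')\|^2\le\epsilon.
\end{equation}

\head{Proof:} For $j\ge3$ we have $\|\Pi_j\|\le A\tau^{j-2}$. Newton's identities express $N^{-j/2}{\cal E}_j$ as a fixed polynomial in $\Pi_1,\dots,\Pi_j$ for the commutative product ${\rm Sym}(a\otimes b)$, whose norm is at most $\|a\|\|b\|$. Also $N^j/\binom Nj\le j^j$. So each fixed term of (3.4) tends to zero with $\tau$, uniformly in $N$. It suffices to give a uniform summable bound on $\binom Nj^{-1}\|{\cal E}_j(z)\|^2$ for large $j$.

Let $(y_k)$ be a circular complex Gaussian vector with $Ey_k\overline{y_{k'}}=\langle z_k,z_{k'}\rangle$. Wick's formula gives $j!\,\|{\cal E}_j(z)\|^2=E|{\cal E}_j(y)|^2$, where ${\cal E}_j(y)$ is the coefficient of $w^j$ in $\prod_k(1+wy_k)$. Choose $\lambda<\lambda_1<\lambda_2<1$, and $\eta>0$ with $e^\eta\lambda_2<1$. Put
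$$y_0=\frac1N\sum_ky_k,\qquad U=\frac1N\sum_k|y_k|^2+\frac{N|y_0|^2}{\eta j}.$$
For $|w|=r$, the inequality of arithmetic and geometric means gives
$$\prod_k|1+wy_k|^2\le\Big(1+2r|y_0|+\frac{r^2}N\sum_k|y_k|^2\Big)^N\le\Big(1+\frac{\eta j}N+r^2U\Big)^N\le e^{\eta j}(1+r^2U)^N.$$
Apply Cauchy's estimate and minimize over $r$. We obtain
$$|{\cal E}_j(y)|^2\le e^{\eta j}U^j\frac{N^N}{j^j(N-j)^{N-j}}\le e^{\eta j}U^j\,e\sqrt j\binom Nj.$$
For the last step, note that $\pi_j=e^{-j}j^j/j!$ is decreasing, and that $\binom Njj^j(N-j)^{N-j}N^{-N}=\pi_j\pi_{N-j}/\pi_N\ge\pi_j\ge(e\sqrt j)^{-1}$.

The variable $U$ is a sum of independent exponential variables whose means $\beta_s$ are the eigenvalues of $\Pi_2+\Pi_1\otimes\Pi_1/(\eta j)$. For $j\ge A^2/(\eta(\lambda_1-\lambda))$, we have $\beta_s\le\lambda_1$ and $\sum_s\beta_s\le A+1$. Hence
$$EU^j/j!\le\lambda_2^j\,Ee^{U/\lambda_2}=\lambda_2^j\prod_s(1-\beta_s/\lambda_2)^{-1}\le C\lambda_2^j.$$
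Thus $\binom Nj^{-1}\|{\cal E}_j(z)\|^2\le C\sqrt j\,(e^\eta\lambda_2)^j$, with $C$ depending only on $A$ and $\lambda$. \hfill$\Box$

\head{Proof of Theorem 3.1:} Let $\Delta_N$ be the diagonal part of $\Sigma_N'-\Sigma_N$. Its entries tend to zero and do not depend on $k$. The matrix $\Gamma_N'=\Sigma_N'-\kappa I-\Delta_N$ satisfies the hypotheses of Lemma 3.2. We shall prove that
\begin{equation}
\tv\big(Q(\Gamma_N+\tfrac\kappa2I),\,Q(\Gamma_N'+\tfrac\kappa2I)\big)\to0.
\end{equation}
Adding independent noise of covariance $\frac\kappa2I+\Delta_N$ acts on the histograms as a Markov kernel. Hence (3.5) implies $\tv(Q(\Sigma_N+\Delta_N),Q(\Sigma_N'))\to0$. The same argument applies to $\Sigma_N''$ with the same $\Delta_N$, and the theorem follows.

Take the coupling of Lemma 3.2, and add independent white noise of variance $\kappa/2$ to $M$ and to $M'$. Given $(M,M')$, the snapshots are independent. It is enough to show that, for each $i$, the distance between the conditional laws of the $i$th histograms tends to zero in probability.

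Fix $i$. After rescaling, the snapshot is $\sqrt\rho\,\xi_k+\sqrt{1-\rho}\,Z_k$. Here $\xi_k=M_{ki}/\sqrt{\gamma_i}$, the $Z_k$ are independent standard Gaussian variables, and $\rho\in(0,1)$ is fixed. Let $\nu=N(0,1)$ and $h_q=He_q/\sqrt{q!}$. Norms of functions below are those of $L^2(\nu)$. By Mehler's formula, the conditional density of the $k$th entry with respect to $\nu$ is $K_k=\sum_{q\ge0}\rho^{q/2}h_q(\xi_k)h_q$. Its average is
$$\bar K=1+\sum_{q\ge1}\rho^{q/2}a_qh_q,\qquad a_q=\frac1N\sum_kh_q(\xi_k).$$
Primes denote the same objects built from $M'$.

By (3.1), $Ea_q^2\le C/N$ uniformly in $q>d$, and $Ea_q^2\le CN^{-\alpha}$ for $q\le d$. The same bounds, multiplied by $(1+o(1))^q$, hold for $a_q'$. So $\sum_{q>L}\rho^qNE(a_q^2+a_q'^2)\le C\rho^{L/2}$ for $L\ge d$ and large $N$. Together with Lemma 3.2, this gives
$$\sqrt N\,\|\bar K-\bar K'\|\to0\quad\mbox{and}\quad\|\bar K-1\|\to0\quad\mbox{in probability}.$$

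Under long memory $\sqrt N\|\bar K-1\|$ is not bounded, so we expand around a random density. Fix $\rho<\beta<b<1$, and put
$$w=\max(\bar K,b)\Big/\int\max(\bar K,b)\,d\nu.$$
The part of $\bar K-1$ of degree greater than $d$ has norm $O_P(N^{-1/2})$. The other part, present only if $d\ge1$, is a polynomial of degree at most $d$, so its norm in $L^{2/\alpha}(\nu)$ is $O_P(N^{-\alpha/2})$. Markov's inequality yields $\nu(\bar K<b)=O_P(1/N)$. Since $0\le\max(\bar K,b)-\bar K\le1_{\{\bar K<b\}}$, we get $\|w-\bar K\|=O_P(N^{-1/2})$. Also $w\ge\beta$ everywhere, with probability tending to one.

Put $z_k=(K_k-w)/\sqrt\beta$ and $z_k'=(K_k'-w)/\sqrt\beta$. After a uniform random permutation, the snapshot has conditional density
\begin{equation}
\ell(x)=\sum_{S\subset\{1,\dots,N\}}\beta^{|S|/2}\binom N{|S|}^{-1}{\cal E}_{|S|}(z)(x_S)\prod_{k\notin S}w(x_k)
\end{equation}
with respect to $\nu^N$. Since $\int z_k\,d\nu=\int z_k'\,d\nu=0$, terms of $\ell-\ell'$ with different $S$ are orthogonal for the weight $1/\prod_kw(x_k)$. On the event $w\ge\beta$, therefore,
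$$\Big(\int|\ell-\ell'|\,d\nu^N\Big)^2\le\int\frac{(\ell-\ell')^2}{\prod_kw(x_k)}\,d\nu^N\le\sum_{j=1}^N\binom Nj^{-1}\|{\cal E}_j(z)-{\cal E}_j(z')\|^2.$$

We check the hypotheses of Lemma 3.3. We have shown that $\Pi_1(z)=\sqrt{N/\beta}\,(\bar K-w)$ is $O_P(1)$ and that $\Pi_1(z)-\Pi_1(z')\to0$ in probability. The $K_k$ and $K_k'$ all have one fixed law, with $E\|K_k\|^2=(1-\rho)^{-1}$. So $\tr\Pi_2=O_P(1)$ and $\max_k\|z_k\|=o_P(\sqrt N)$ for both arrays.

Finally, $N^{-1}\sum_k\Phi(\xi_k)\to\int\Phi\,d\nu$ in $L^1$ for every $\nu$-integrable $\Phi$ with values in a separable Hilbert space, and likewise for $\xi'$. Indeed, this holds for polynomials because $a_q,a_q'\to0$ in $L^2$, and it extends by density. Take $\Phi(\xi_k)=(K_k-1)^{\otimes2}$ and use $\|w-1\|\to0$. Both $\Pi_2(z)$ and $\Pi_2(z')$ then converge in probability to $\beta^{-1}\sum_{q\ge1}\rho^qh_q\otimes h_q$, whose operator norm is $\rho/\beta<1$. Lemma 3.3 now gives (3.5). \hfill$\Box$

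\head{Remark 3.4} We shall use Le Cam's two-point argument in the following form. Suppose that $\tv(Q_{N,\theta_N(h_N)},Q_{N,\theta_0})\to0$ for every sequence $h_N\to0$. A diagonal argument shows that $\limsup_N\tv(Q_{N,\theta_N(h)},Q_{N,\theta_0})\le1/3$ for every sufficiently small fixed $h$. At one of these two parameter values, any histogram estimator then errs by at least $|\psi(\theta_N(h))-\psi(\theta_0)|/2$ with probability at least $1/3-o(1)$.

\section{Estimation of $\psi$ when $n\ge p$}
Let $e$ be the coordinate vector with $\psi=e^T\theta$. Define
$${\cal I}_N=J^TC_N^{-1}J,\qquad\Lambda_N={\cal I}_N^{-1}J^TC_N^{-1},\qquad s_N^2=e^T{\cal I}_N^{-1}e.$$
Thus $s_N^2$ is the variance of the linearized, optimally weighted method of second moments. We have
\begin{equation}
s_N\asymp N^{-1/2}\ \mbox{ if }n>p,\qquad s_N\asymp\varrho_N\ \mbox{ if }n=p,\qquad\|{\cal I}_N^{-1}\|=O(s_N^2).
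\end{equation}
Indeed, (2.2) gives $\|{\cal I}_N\|=O(N)$. If $n>p$, Theorem 2.1(v) provides a left inverse $B$ of $J$ with $B\one_n=0$. The Gauss--Markov inequality then gives ${\cal I}_N^{-1}\le BC_NB^T=O(1/N)$. If $n=p$, then ${\cal I}_N^{-1}=J^{-1}C_N(J^{-1})^T$, and
\begin{equation}
e^TJ^{-1}\one_n\ne0
\end{equation}
by Cramer's rule, since $[J_-,\one_n]$ is invertible. Now (2.2) gives (4.1).

We define the estimator $\hat\psi_N^*=e^T\hat\theta_N$ as follows. If $n=p$, let $\hat\theta_N=\mu^{-1}(V_N)$. If $n>p$, let $\tilde\theta_N$ solve
\begin{equation}
\mu_i(\theta)-\mu_1(\theta)=V_{Ni}-V_{N1},\qquad2\le i\le p+1,
\end{equation}
and put $\hat\theta_N=\tilde\theta_N+\Lambda_N(\tilde\theta_N)(V_N-\mu(\tilde\theta_N))$. In both cases the equations have at most one solution in $\Theta$, by Theorem 2.1(v). If they have none, we use an arbitrary fixed value. The differences in (4.3) cancel the long-memory fluctuation shared by the snapshots. They play the part of the higher-order increments of Istas and Lang (1997), but do not need the order of the sites.

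\head{Theorem 4.1} Suppose that $n>p$, or that $n=p$ and $H_*\le3/4$. Let $L\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z\sim N(0,1)$. Every sequence of histogram estimators satisfies
$$\lim_{A\to\infty}\liminf_{N\to\infty}\sup_{|\theta-\theta_0|\le As_N}E_\theta L\Big(\frac{\hat\psi_N-\psi(\theta)}{s_N}\Big)\ge EL(Z).$$
Under every sequence $\theta_N=\theta_0+O(s_N)$, the variable $(\hat\psi_N^*-\psi(\theta_N))/s_N$ converges in law to $Z$. Hence $\hat\psi^*_N$ attains the bound, and $s_N$ is the optimal rate.

\head{Proof:} We construct a Gaussian family whose score is a combination of the $V_{Ni}$, and whose histograms cannot be told from those of the model.

\step{Step 1: the direction.} Let $b={\cal I}_N^{-1}e/s_N$ and $a^*=C_N^{-1}Jb$. Then
$$e^Tb=s_N,\qquad|b|=O(s_N),\qquad a^{*T}C_Na^*=1,\qquad|a^*|=O(\sqrt N).$$
From $C_Na^*=Jb$ and (2.2), we get $v_N\one_n^Ta^*=O(s_N)$.

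If $H_*\le3/4$, put $a=a^*$ and $c_N=0$. Then $\bar a:=\one_n^Ta=O(1/\varrho_N)$.

If $H_*>3/4$, put $a=a^*-(\one_n^Ta^*)(1,0,\dots,0)^T$ and $c_N=v_N\one_n^Ta^*$. Then $\bar a=0$. In this case $n>p$, so $c_N=O(N^{-1/2})$. Since $Nv_N\to\infty$, also $\one_n^Ta^*=o(\sqrt N)$ and $v_N(\one_n^Ta^*)^2\to0$.

In both cases $|a|=O(\sqrt N)$ and
\begin{equation}
(a-a^*)^TC_N(a-a^*)\to0,\qquad Jb=C_Na+c_N\one_n+o(N^{-1/2}).
\end{equation}

\step{Step 2: the Gaussian family.} Let $K=2N^{-1}\Sigma_N^{1/2}D_a\Sigma_N^{1/2}$. By (2.3) and (4.4), $\tr K^2\to2$. We claim that $\|K\|\to0$. For a unit vector $y$, let $x=\Sigma_N^{1/2}y$, with snapshots $x_1,\dots,x_n\in\R^N$. Then
$$x^TD_ax=\bar a|x_1|^2+\sum_ia_i\langle x_i-x_1,x_i+x_1\rangle.$$
Here $|x|^2\le\|\Sigma_N\|$, and $|x_i-x_1|=O(1)$ because $r_{ii}-2r_{i1}+r_{11}$ is summable. By Theorem 2.1(ii) and Step 1,
$$\|K\|\le C\big(|\bar a|\,\|\Sigma_N\|/N+(\|\Sigma_N\|/N)^{1/2}\big)\to0.$$
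For fixed $h\in\R$ and large $N$, let $\tilde P_{N,h}$ be the centered Gaussian law with covariance $\tilde\Sigma_{N,h}=\Sigma_N^{1/2}(I+hK)\Sigma_N^{1/2}$. Let $\lambda_s$ be the eigenvalues of $K$. Under $\tilde P_{N,0}$, with independent standard Gaussian $W_s$,
$$\log\frac{d\tilde P_{N,h}}{d\tilde P_{N,0}}=\frac12\sum_s\Big(\frac{h\lambda_sW_s^2}{1+h\lambda_s}-\log(1+h\lambda_s)\Big)=\frac h2\sum_s\lambda_s(W_s^2-1)-\frac{h^2}2+o_P(1).$$
By Lyapunov's theorem, $\frac12\sum_s\lambda_s(W_s^2-1)$ tends in law to $Z$. The family is thus locally asymptotically normal with unit information. The H\'ajek--Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) states that, for any statistics $U_N$,
\begin{equation}
\sup_{S\subset\R\ {\rm finite}}\ \liminf_N\ \max_{h\in S}\tilde E_{N,h}L(U_N-h)\ge EL(Z).
\end{equation}

\step{Step 3: matching the diagonal.} The diagonal entry of $\Sigma_N^{1/2}K\Sigma_N^{1/2}$ at $(k,i)$ is
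$$d_{ki}=\frac2N\sum_{k'=1}^N\sum_ja_jr_{ij}(k-k')^2.$$
Its average over $k$ is $(C_Na)_i$. For a sequence $g$ on the integers, put
$$\omega_N(g)=\min_{x\in\R}\sum_{k=1}^N\Big(\sum_{k'=1}^Ng(k-k')-x\Big)^2.$$
If $g$ is summable, then $\omega_N(g)=o(N)$. If $g(k)=O(1/|k|)$, then $\omega_N(g)=O(N)$. To see this, take $x=\sum_{|k|\le N}g(k)$; the $k$th bracket is then bounded by $C\log(2N/k)+C\log(2N/(N+1-k))$. Since $r_{ij}^2-r_{11}^2$ is summable,
\begin{equation}
\sum_k\big(d_{ki}-(C_Na)_i\big)^2\le CN^{-2}\big(|a|^2o(N)+\bar a^2\omega_N(r_{11}^2)\big)\to0.
\end{equation}
For the last term we used that $r_{11}^2$ is summable if $H_*<3/4$, that $\bar a^2=O(N/\log N)$ if $H_*=3/4$, and that $\bar a=0$ if $H_*>3/4$.

Define
$$\Sigma_N'=\tilde\Sigma_{N,h}+hc_N\one_{nN}\one_{nN}^T+R_N,$$
where the diagonal matrix $R_N$ is chosen so that $\Sigma_N'$ has the same diagonal as $\Sigma_N(\theta_0+hb)$. We have $\mu(\theta_0+hb)=\mu+hJb+O(s_N^2)$ and $s_N^2=o(N^{-1/2})$. So (4.4) and (4.6) show that $R_N\to0$ in Hilbert--Schmidt norm. By Theorem 2.1(i) and (iv),
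$$\|\Sigma_N^{-1/2}(\Sigma_N'-\tilde\Sigma_{N,h})\Sigma_N^{-1/2}\|_{HS}\le C|c_N|N^\alpha+o(1)\to0,$$
because $c_N\ne0$ only if $\alpha<1/2$. Consequently $\Sigma_N'\approx\Sigma_N$, and the Kullback--Leibler divergence between $N(0,\Sigma_N')$ and $\tilde P_{N,h}$ tends to zero. Also $\Sigma_N(\theta_0+hb)\approx\Sigma_N$ by Theorem 2.1(iii). Theorem 3.1 gives
$$\tv\big(Q_{N,\theta_0+hb},\,Q(\tilde\Sigma_{N,h})\big)\to0.$$
Since $\psi(\theta_0+hb)=\psi(\theta_0)+hs_N$, the lower bound follows from (4.5) with $U_N=(\hat\psi_N-\psi(\theta_0))/s_N$.

\step{Step 4: attainment.} Let the true value be $\theta_N=\theta_0+O(s_N)$. Then $C_N(\theta_N)\approx C_N$. We claim that
\begin{equation}
\hat\theta_N-\theta_N=\Lambda_N(V_N-\mu(\theta_N))+o_P(s_N).
\end{equation}
For $n=p$ we have $\Lambda_N=J^{-1}$, and this is Taylor's formula for $\mu^{-1}$.

For $n>p$, the right sides of (4.3) have variance $O(1/N)$. Hence $\tilde\theta_N-\theta_N=O_P(N^{-1/2})$. As $\Lambda_N(\theta)J(\theta)=I$,
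$$\hat\theta_N-\theta_N=\Lambda_N(\tilde\theta_N)\big(V_N-\mu(\theta_N)+O_P(1/N)\big).$$
Put ${\cal J}(\theta)=(NC_N)^{-1/2}J(\theta)$ and ${\cal C}(\theta)=C_N^{-1/2}C_N(\theta)C_N^{-1/2}$. Then
$$\sqrt N\,\Lambda_N(\theta)C_N^{1/2}=({\cal J}^T{\cal C}^{-1}{\cal J})^{-1}{\cal J}^T{\cal C}^{-1}.$$
The singular values of ${\cal J}(\theta_0)$ are bounded away from $0$ and $\infty$. By Theorem 2.2, ${\cal J}(\tilde\theta_N)-{\cal J}(\theta_0)\to0$ and ${\cal C}(\tilde\theta_N)\to I$ in probability. Since $C_N^{-1/2}(V_N-\mu(\theta_N))=O_P(1)$, (4.7) follows.

By (4.7) and (4.4), the normalized error of $\hat\psi_N^*$ is $a^T(V_N-\mu(\theta_N))+o_P(1)$. The main term is a centered quadratic form in a standard Gaussian vector. Its matrix is $\frac12O^TKO$, where $O=\Sigma_N^{-1/2}\Sigma_N(\theta_N)^{1/2}$ has singular values tending uniformly to $1$. Lyapunov's theorem applies as in Step 2. \hfill$\Box$

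\head{Theorem 4.2} Let $n=p$. If $H_*>3/4$, the optimal rate is $N^{2H_*-2}$, and $\hat\psi_N^*$ attains it. If $H_*\ge3/4$, the sequence $\sqrt N(\hat\psi_N^*-\psi)$ is not tight under $\theta_0$.

\head{Proof:} Let $H_*>3/4$, and put $\theta_N(h)=\mu^{-1}(\mu(\theta_0)+hN^{-\alpha}\one_n)$. For fixed $h\ne0$, (4.2) gives $|\psi(\theta_N(h))-\psi(\theta_0)|\asymp N^{-\alpha}$. For $h_N\to0$, let
$$\Sigma_N'=\Sigma_N+h_NN^{-\alpha}\one_{nN}\one_{nN}^T.$$
When $h_N>0$, this is the covariance obtained by adding to the source in (1.1) an independent Gaussian constant of variance $h_NN^{-\alpha}$. By Theorem 2.1(iv), the matrix $\Sigma_N^{-1/2}(\Sigma_N'-\Sigma_N)\Sigma_N^{-1/2}$ has rank at most one and norm $O(|h_N|)$. Thus $\Sigma_N'\approx\Sigma_N$ and $\tv(N(0,\Sigma_N'),N(0,\Sigma_N))\to0$.

The matrix $\Sigma_N(\theta_N(h_N))\approx\Sigma_N$ has the same diagonal as $\Sigma_N'$. Theorem 3.1 gives $\tv(Q_{N,\theta_N(h_N)},Q_{N,\theta_0})\to0$, and Remark 3.4 gives (L).

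For $n=p$, the expansion (4.7) holds for every $H_*$, and it gives (U). If $H_*\ge3/4$, it combines with (2.2) to give, under $\theta_0$,
$$\hat\psi_N^*-\psi=(e^TJ^{-1}\one_n)(V_{N1}-\mu_1)+o_P(\varrho_N).$$
The variable $(V_{N1}-\mu_1)/\sqrt{v_N}$ lies in the second chaos and has variance one, so its fourth moment is at most $15$. By the Paley--Zygmund inequality, it exceeds $1/2$ in absolute value with probability bounded away from zero. Since $Nv_N\to\infty$, the last assertion follows from (4.2). \hfill$\Box$

\head{Remark 4.3} The estimators $\hat H_{1N}$ and $\hat\sigma_{iN}^2$ of Prakasa Rao (2025) agree with $\hat\psi_N^*$ whenever $V_N\in\mu(\Theta)$, an event of probability tending to one. The $\sqrt N$-normality in Theorem 3.1 and Section 4 of that paper therefore needs the hypothesis $H_1,H_2<3/4$, which appears in its Theorem 2.2 but is not repeated later. The fourth-moment estimators proposed there are histogram estimators, so our lower bounds apply to them. We have not determined the best constant when $n=p$ and $H_*>3/4$.

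\section{Estimation of $\psi$ when $n<p$}
With fewer times than parameters, the marginal laws of the snapshots do not identify $\psi$. The fluctuations of the histograms may still do so, but only at a logarithmic rate.

\head{Theorem 5.1} Let $1\le n<p$.\\
(i) Suppose that $H_*$ is unknown, that $H_*(\theta_0)>1/2$, and that either $\psi=H_*$ or $n=p-1$. Then the optimal rate at $\theta_0$ is $1/\log N$.\\
(ii) In every other case, no sequence of histogram estimators of $\psi$ is consistent at all points of a neighbourhood of $\theta_0$.

\head{Proof:} The matrix $J_-$ has rank $n$. By the implicit function theorem, there is a smooth curve $\theta(s)$ with
$$\theta(0)=\theta_0,\qquad\mu(\theta(s))=\mu(\theta_0),\qquad\psi(\theta(s))=\psi(\theta_0)+s.$$
All the matrices $\Sigma_N(\theta(s))$ have the same diagonal.

(i) Put $\theta_N(h)=\theta(h/\log N)$. If $h_N\to0$, then $\Sigma_N(\theta_N(h_N))\approx\Sigma_N$ by Theorem 2.1(iii). Theorem 3.1 and Remark 3.4 give (L).

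The mean $\bar X=N^{-1}\sum_kX_{k1}$ is centered Gaussian. By Theorem 2.1(ii), its variance is of exact order $N^{2H_*(\theta)-2}$, uniformly for $\theta$ near $\theta_0$. Hence, with the same uniformity,
$$\hat H_*:=1+\frac{\log|\bar X|}{\log N}=H_*(\theta)+O_P(1/\log N).$$
This proves (U) if $\psi=H_*$. If $n=p-1$, apply the inverse of the diffeomorphism $(\mu,H_*)$ to $(V_N,\hat H_*)$. The variance of $V_N$ is bounded by a negative power of $N$, uniformly near $\theta_0$, so (U) holds again.

(ii) Suppose first that $H_*$ is known, or that $H_*(\theta_0)<1/2$. By Theorem 2.1(iii), $\Sigma_N(\theta(h_N))\approx\Sigma_N$ for every $h_N\to0$. Apply Theorem 3.1 and Remark 3.4 with $\theta_N(h)=\theta(h)$. For each small fixed $h\ne0$, no histogram estimator is consistent at both $\theta_0$ and $\theta(h)$.

If $H_*$ is unknown and $H_*(\theta_0)=1/2$, every neighbourhood of $\theta_0$ contains an interior point with $H_*<1/2$. The preceding case applies at that point.

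In the remaining case $H_*$ is unknown, $\psi\ne H_*$ and $n\le p-2$. Fix $H_*$ at its value at $\theta_0$. The resulting submodel has $p-1>n$ parameters and a known largest index, so the first case applies to it. \hfill$\Box$

\medskip
In the setting of Prakasa Rao (2025), one or two histograms thus allow consistent estimation of $H_1$ near $\theta_0$ exactly when $H_1>\max(H_2,1/2)$, and the optimal rate is then $1/\log N$. When both indices are known, a single histogram does not allow consistent estimation of either intensity.

\head{References:}
\begin{description}
\item Avetisian, D. and Ralchenko, K. (2020) Ergodic properties of the solution to a fractional stochastic heat equation, with an application to diffusion parameter estimation, {\it Mod. Stoch. Theory Appl.}, {\bf 7}, 339--356.
\item Avetisian, D. and Ralchenko, K. (2021) Estimation of the Hurst and diffusion parameters in fractional stochastic heat equation, {\it Theory Probab. Math. Statist.}, {\bf 104}, 61--76.
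\item Avetisian, D. and Ralchenko, K. (2023) Parameter estimation in mixed fractional stochastic heat equation, {\it Mod. Stoch. Theory Appl.}, {\bf 10}, 175--195.
\item Bai, Z. and Hsing, T. (2005) The broken sample problem, {\it Probab. Theory Related Fields}, {\bf 131}, 528--552.
\item Cai, C. and Shang, Y. (2026) Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation, arXiv:2601.02622.
\item Chong, C.H., Delerue, T. and Mies, F. (2022) Rate-optimal estimation of mixed semimartingales, arXiv:2207.10464.
\item Han, Y. and Niles-Weed, J. (2024) Approximate independence of permutation mixtures, arXiv:2408.09341.
\item Istas, J. and Lang, G. (1997) Quadratic variations and estimation of the local H\"older index of a Gaussian process, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 33}, 407--436.
\item Jiao, S., Wu, Y. and Xu, J. (2025) The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions, arXiv:2503.14619.
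\item Nourdin, I., Nualart, D. and Poly, G. (2013) Absolute continuity and convergence of densities for random vectors on Wiener chaos, {\it Electron. J. Probab.}, {\bf 18}, no.~22; arXiv:1207.5115.
\item Nourdin, I. and Peccati, G. (2012) {\it Normal Approximations with Malliavin Calculus}, Cambridge University Press, Cambridge.
\item Prakasa Rao, B.L.S. (2025) Parameter estimation for generalized mixed fractional stochastic heat equation, arXiv:2503.12863.
\item van der Vaart, A.W. and Wellner, J.A. (1996) {\it Weak Convergence and Empirical Processes}, Springer, New York.
\end{description}
\end{document}
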